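# Learning to Use Learners' Advice: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Hassani and Krause (2017) study a forecaster that consults one of $N$ experts per round, where each expert is a learner with regret exponent $\beta$ and can learn only when consulted. Their main theorem states that the forecaster LearnExp, which withholds some feedback from the experts, has regret $O(T^{1/(2-\beta)})$. We prove this theorem for the same algorithm, hypotheses and tuning from one scalar inequality and one identity, without invoking any bandit or expert regret bound.

We also shorten the proofs of the two accompanying results. The linear lower bound for unguided Hedge experts follows from a single loss sequence with one switch. The smoothness hypothesis of the main theorem follows from an ordinary regret bound, with no analysis of the expert's update rule.

## 1. Introduction

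A system that chooses among several learning algorithms also determines which of them gets to improve. An algorithm that is rarely chosen sees little data, so its record says little about what it could have achieved. Singla, Hassani and Krause (2017; conference version 2018), henceforth SHK, showed that this effect can force linear regret, and that withholding feedback at random overcomes it. This paper asks:

> *How little is needed to prove these results?*

### 1.1 Motivating Application

The running example of SHK is a website that aggregates coupons from several marketplaces. The site picks a marketplace for each user, while each marketplace learns which coupons to offer. Since the site stands between users and marketplaces, it can decide which user responses to pass on.

### 1.2 Experts as Learners: Earlier Proofs and Our Results

**The regret bound (Theorem 3).** This is the main theorem. SHK deduce it from the guarantee for EXP3 (Auer et al., 2002). Written out, that route needs a second-order inequality for vectors of loss estimates, the first and second moments of those estimates, and a conversion between the sampling distribution and the normalized weights.

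We work with a single number per round, the bias $r$ of the coin that decides whether feedback is passed on. A loss $\ell$ shrinks the total weight by a fraction of at least $\frac{\eta}{N}\ell(1-r)^2$. This one inequality pays for both exploration and estimation. One identity for $r$ then supplies every expectation we need, as well as the law of each expert's history.

**The hardness result (Theorem 1).** SHK follow the forecaster through four time slots and argue, up to $o(T)$ rounds, how it must behave in each. We stop one two-piece sequence at three different times and add three linear inequalities. We keep the features that make their result strong: an oblivious adversary, Hedge experts, and a forecaster that may see all losses.

**Smooth learning dynamics (Proposition 2).** SHK verify their smoothness hypothesis by reanalyzing gradient descent and mirror descent, using three lemmas, Chernoff bounds and random stopping times. We replace this with one application of Jensen's inequality.

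**Connections to existing results.** The model, the algorithm and the three results are due to SHK. Our proof of Theorem 3 is a condensed form of the total-weight argument of Littlestone and Warmuth (1994), Freund and Schapire (1995) and Auer et al. (2002). The subsampling idea behind Proposition 2 is also standard. Section 5 gives details.

## 2. The Model

### 2.1 Specification of the Interaction

Expert $j\in[N]$ has an action set $\mathcal A_j$. An oblivious adversary fixes a sequence $(l^t,f^t,x^t)_{t\le T}$ of loss vectors with entries in $[0,1]$, feedback vectors and contexts. Each triple comes from a fixed admissible set, which expresses that the feedback suits the experts. For example, the feedback for Hedge lists the losses of its actions.

Round $t$ proceeds as follows.

1. The forecaster selects an expert $i^t$.
2. That expert recommends an action $a^t_{i^t}$. The forecaster incurs and observes $\ell^t:=l^t(a^t_{i^t})$.
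3. That expert appends $(a^t_{i^t},x^t,f^t(a^t_{i^t}))$ to its history. All other histories stay the same.

### 2.2 Specification of the Experts

Given its history $\mathcal H$, expert $j$ recommends $\pi_j(x^t,\mathcal H)$, where $\pi_j$ may use fresh randomness at each call.

In the *$\alpha$-sparse run*, the expert acts in every round, but each round enters its history only with probability $\alpha$, independently. Let $\mathcal H^t_{j,\alpha}$ be its history at the start of round $t$. The case $\alpha=1$ is the *complete run*. Define

$$
L_j(\alpha)=\mathbb E\sum_{t=1}^T l^t\big(\pi_j(x^t,\mathcal H^t_{j,\alpha})\big),
\qquad
L_j^*=\mathbb E\sum_{t=1}^T l^t\big(\pi_j(x^t,\mathcal H^T_{j,1})\big).
$$

Thus $L_j^*$ is the loss of the expert's fully trained policy. The expert has *no-regret learning dynamics* with parameter $\beta_j\in[0,1]$ if, for some constant $C$, every $T$ and every sequence,

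$$
L_j(1)-L_j^*\le C\,T^{\beta_j}. \tag{1}
$$

### 2.3 The Objective: No-Regret Guarantees

The *best expert* $j^*$ minimizes $L_j^*$. The regret of a forecaster is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell^t-L^*_{j^*}. \tag{2}
$$

All logarithms are natural.

## 3. Hardness Result

Under the protocol above, condition (1) does not allow sublinear regret.

**Theorem 1.** *There are two experts satisfying (1) with parameter $1/2$, one running Hedge on two actions and the other having a single action, with the following property. For each $T\ge6$ there is a distribution over three loss sequences under which every forecaster has expected regret at least $T/135-2\sqrt T$. This holds even if the forecaster knows the experts' algorithms and observes the losses of all actions.*

The proof is in Appendix A. Hedge's first action is free for $n$ rounds, and its second action is free afterwards. The other expert always costs $1/3$. To do well when the losses stop at time $n$ and when they stop at time $5n$, the forecaster must select Hedge in nearly all of the first $2n$ rounds. If the losses stop at time $2n$, it has then paid about $n$, while the other expert costs $2n/3$.

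## 4. The Algorithm LearnExp

### 4.1 Guided Feedbacks

SHK now give the forecaster one extra power. In any round it may cancel step 3 of the protocol, so that no expert learns.

### 4.2 Algorithm LearnExp

The algorithm has a parameter $\eta\in(0,1]$. Put $\alpha=\eta/N$, start with weights $w^1_j=1$, and write $W^t=\sum_jw^t_j$. In round $t$:

1. Draw $i^t$ from the probabilities $p^t_j=(1-\eta)\,w^t_j/W^t+\alpha$, and observe $\ell^t$.
2. Set $r^t=\alpha/p^t_{i^t}\in(0,1]$.
3. Multiply the weight of expert $i^t$ by $e^{-r^t\ell^t}$, and keep the other weights.
4. With probability $r^t$, let expert $i^t$ receive its feedback.

This is Algorithm LearnExp of SHK. We have only rewritten their exponent $\frac{\eta}{N}\cdot\ell^t/p^t_{i^t}$ as $r^t\ell^t$, which shows that the same number drives steps 3 and 4.

### 4.3 Theoretical Guarantees

#### 4.3.1 Smooth Learning Dynamics

Following SHK, expert $j$ has *smooth* no-regret learning dynamics with parameter $\beta_j$ if, for some constant $C$, every $T$, every sequence and every $\alpha\in(0,1]$,

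$$
L_j(\alpha)-L_j^*\le C\,T\,(\alpha T)^{\beta_j-1}. \tag{3}
$$

A regret bound against a fixed comparison class already implies this. Below, a *policy* is a possibly randomized map from contexts to actions.

**Proposition 2.** *Let $\Pi$ be a class of policies containing $\pi_j(\cdot,\mathcal H)$ for every history $\mathcal H$. Suppose that on every sequence of every length $m$, the complete run of expert $j$ has expected regret at most $Cm^{\beta_j}$ against each policy in $\Pi$. Then (3) holds with the same $C$ and $\beta_j$.*

Appendix B gives the proof. It also recovers the cases treated by SHK: greedy projection, and online mirror descent with exact or estimated gradients.

#### 4.3.2 No-Regret Guarantees of LearnExp

**Theorem 3.** *Suppose the best expert satisfies (3) with parameter $\beta_{j^*}\le\beta\le1$. For every $\eta\in(0,1]$, LearnExp satisfies*

$$
\mathrm{Reg}(T)\le 2\eta T+\frac{N\log N}{\eta}+C\,T\Big(\frac{\eta T}{N}\Big)^{\beta_{j^*}-1}. \tag{4}
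$$

*Let $\lambda=\sqrt{\log N}$ if $\beta=0$, and $\lambda=1$ otherwise. If $\eta=\Theta\big(\lambda\,(N/T)^{\frac{1-\beta}{2-\beta}}\big)$, then for sufficiently large $T$,*

$$
\mathrm{Reg}(T)\le O\Big(\lambda\,T^{\frac1{2-\beta}}N^{\frac{1-\beta}{2-\beta}}\Big)\le O\Big(\lambda\,T^{\frac1{2-\beta}}N^{\frac{1}{2-\beta}}\Big).
$$

The last expression is the bound stated by SHK. The smaller power of $N$ is not a new estimate, since it can also be read from their inequality before tuning. Nothing is assumed about the experts other than $j^*$. The proof is in Appendix C and is independent of the other two appendices.

## 5. Background and Related Work

### 5.1 Background

**Expert advice.** Comparing the total weight with the weight of one expert is the method of Littlestone and Warmuth (1994) and Freund and Schapire (1995). Appendix A uses an elementary instance of the known fact that Hedge cannot do much better than the best fixed action (see Gofer and Mansour, 2016).

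**Bandit feedback.** EXP3 is due to Auer et al. (2002). Bubeck and Cesa-Bianchi (2012, Theorem 3.1) give a streamlined analysis for losses without forced exploration. These are the closest precedents for Appendix C. We use their potential and the usual quadratic bound on the exponential, and our relation $\mathbb E\,r^t=\eta$ plays the role of their second-moment bound. Any proof of Theorem 3 must contain a bandit analysis, because with single-action experts the theorem is the $O(\sqrt{NT\log N})$ bound for EXP3.

### 5.2 Related Work

**Combining learners.** Maillard and Munos (2011) and Agarwal et al. (2017) combine bandit algorithms by sending them reweighted losses. Agarwal et al. also prove a linear lower bound using specially designed base algorithms, which does not cover Hedge experts. For stochastic environments, see Pacchiano et al. (2020), where the rate $T^{1/(2-\beta)}$ also appears, and Latypov et al. (2025).

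**Learning from a random subset of rounds.** Transferring regret from sampled rounds to all rounds is familiar from Awerbuch and Kleinberg (2004) and from label-efficient prediction (Cesa-Bianchi et al., 2005). Recent uses include Rumi et al. (2026) and Attias et al. (2026). Proposition 2 observes that this idea establishes the smoothness condition of SHK.

## 6. Conclusions

The guarantee for LearnExp has a short direct proof because one number governs both the weight update and the feedback coin. Its smoothness hypothesis holds for every learner with an ordinary regret bound in the sense of Proposition 2. Without guidance, a single switch in the losses is enough to force linear regret.

## Appendix A. Proof of Theorem 1

**The setting.** Expert 2 has a single action $b$ and satisfies (1) trivially. Expert 1 has actions $a_1,a_2$ and sees both losses when selected. At its $s$-th selection it plays $a$ with probability proportional to $e^{-\gamma_s\hat L(a)}$, where $\hat L$ is the cumulative loss it has observed and $\gamma_s=\sqrt{8\log 2/s}$.

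Over $m$ rounds, this rule has regret at most $\sqrt{2m\log2}+\sqrt{(\log 2)/8}$ against the better action (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Its trained policy is a mixture of the two actions, so (1) holds with parameter $1/2$. Since $\gamma_s\ge1/\sqrt T$,

$$
\text{an action whose observed loss exceeds the other's by } d \text{ is played with probability at most } e^{-d/\sqrt T}. \tag{5}
$$

**Loss sequences.** Let $n=\lfloor (T-1)/5\rfloor$ and

$$
\big(l^t(a_1),\,l^t(a_2),\,l^t(b)\big)=
\begin{cases}(0,\,1,\,1/3), & t\le n,\\ (1,\,0,\,1/3), & t>n.\end{cases}
$$

Form $S_1,S_2,S_3$ by setting all losses to zero after time $\tau=n,\,2n,\,5n$, respectively. By (5) and $de^{-d/\sqrt T}\le\sqrt T$, the benchmark $L^*_{j^*}$ is at most $\sqrt T$ on $S_1$ and at most $n+\sqrt T$ on $S_3$. On $S_2$ it is at most $2n/3$, the loss of $b$.

**Execution behavior.** Let $u$, $v$ and $z$ count the selections of expert 2 in $[1,n]$, $(n,2n]$ and $(n,\tau]$. Because the sequences share prefixes, $\mathbb Eu$ is the same on all three, and $\mathbb Ev$ is the same on $S_2$ and $S_3$.

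After round $n$, action $a_2$ trails by $n-u$ in the history of expert 1. Each of the $\tau-n-z$ selections of expert 1 in $(n,\tau]$ lowers this deficit by one, and costs 1 unless $a_2$ is played. Each positive deficit occurs at no more than one such selection. So by (5), the expected number of these selections at which $a_2$ is played while trailing is at most $\sum_{d\ge1}e^{-d/\sqrt T}\le\sqrt T$. Hence

$$
\mathbb E\sum_t\ell^t\ \ge\ \mathbb E X-\sqrt T,
\qquad X=\frac{u+z}{3}+\min\{n-u,\ \tau-n-z\}.
$$

**Positive average regret.** We bound $X$ on each sequence.

- On $S_1$, $X=u/3$.
- On $S_2$, $z=v$ and the minimum is at least $n-u-v$, so $X\ge n-2(u+v)/3$.
- On $S_3$, $X\ge n+(v-2u)/3$. If the minimum is $n-u$, this follows from $z\ge v$. Otherwise $X\ge4n-2z/3\ge4n/3\ge n+v/3$, since $z\le 4n$ and $v\le n$.

Subtracting the benchmarks, the regrets $R_k$ on $S_k$ satisfy

$$
R_1\ge\frac{\mathbb Eu}{3}-2\sqrt T,\qquad
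R_2\ge\frac{n-2\mathbb Eu-2\mathbb Ev}{3}-\sqrt T,\qquad
R_3\ge\frac{\mathbb Ev-2\mathbb Eu}{3}-2\sqrt T.
$$

Therefore $6R_1+R_2+2R_3\ge n/3-17\sqrt T$. Draw $S_1,S_2,S_3$ with probabilities $\frac69,\frac19,\frac29$. As $n\ge T/5-1$, the expected regret is at least $n/27-\frac{17}{9}\sqrt T\ge T/135-2\sqrt T$. ∎

**Remark.** If artificial experts are allowed, in the spirit of Agarwal et al. (2017), a linear lower bound is quicker still. Give each of two experts a special action, which it plays if and only if the first entry of its history carries a marker. Both satisfy (1) with parameter $0$. Let round 1 have zero losses and be the only round whose feedback carries the marker. Afterwards, let every action cost 1 except the special action of a uniformly random expert, which costs 0. The forecaster misses that expert in round 1 with probability $1/2$, so its regret is at least $(T-1)/2$. Withholding feedback does not help here, so (3) cannot be weakened to (1) in Theorem 3.

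## Appendix B. Proof of Proposition 2

**The general case.** Fix $\rho\in\Pi$. In the $\alpha$-sparse run, let $B$ be the set of rounds with feedback, and let $D^t$ be the expert's loss in round $t$ minus the expected loss of $\rho$ in that round.

The event $t\in B$ is independent of $D^t$. Given $B$, the rounds in $B$ form a complete run on the corresponding subsequence. By the hypothesis and Jensen's inequality,

$$
\alpha\,\mathbb E\sum_{t=1}^T D^t=\mathbb E\sum_{t\in B}D^t\le C\,\mathbb E|B|^{\beta_j}\le C(\alpha T)^{\beta_j}.
$$

Divide by $\alpha$, and average over $\rho=\pi_j(\cdot,\mathcal H^T_{j,1})$ drawn from an independent complete run. This gives (3). ∎

The argument is unchanged if the feedback contains fresh noise in each round, with all expectations also taken over that noise.

**Gradient and mirror descent.** Here the actions are points of a convex set and the losses are convex. Take $\Pi$ to be all distributions on that set. The hypothesis of Proposition 2, with $\beta_j=1/2$, is then the usual guarantee of each algorithm.

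- Greedy projection with step size $s^{-1/2}$ at its $s$-th update, diameter $D$ and gradient bound $G$ has regret at most $(D^2/2+G^2)\sqrt m$ (Zinkevich, 2003, Theorem 1).
- Mirror descent with the doubling trick has expected regret $O(\sqrt m)$, given a bounded strongly convex regularizer and exact or unbiased subgradients whose dual norms have bounded second moment (Shalev-Shwartz, 2011, Chapter 2 and Theorem 4.1).

## Appendix C. Proof of Theorem 3

**Step 1. The inequality.** Fix a round $t$ and write $p=p^t_{i^t}$, $r=r^t$ and $\ell=\ell^t$, so that $pr=\alpha$. Only the selected expert's weight changes. By the definition of $p$, its share of $W^t$ is at least $p-\alpha=p(1-r)$. It loses a fraction $1-e^{-r\ell}\ge r\ell(1-r)$ of its weight, because $1-e^{-y}\ge y(1-y)$ for $y\ge0$ and $\ell\le 1$. Thus

$$
1-\frac{W^{t+1}}{W^t}\ \ge\ p(1-r)\cdot r\ell(1-r)\ =\ \alpha\ell(1-r)^2\ \ge\ \alpha(\ell-2r).
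$$

Using $1-y\le e^{-y}$ and $W^1=N$, we obtain for every expert $j$

$$
w_j^{T+1}\ \le\ W^{T+1}\ \le\ N\exp\Big(-\alpha\sum_{t=1}^T(\ell^t-2r^t)\Big). \tag{6}
$$

**Step 2. The identity.** Let every expert draw its recommendation $a^t_j$ before $i^t$ is chosen. Unused draws have no effect on the process. Write $\mathbb E_t$ for expectation given these draws and all earlier rounds. For every $j$,

$$
\mathbb E_t\big[\mathbf 1\{i^t=j\}\,r^t\big]=p^t_j\cdot\frac{\alpha}{p^t_j}=\alpha. \tag{7}
$$

We use (7) three times.

- Its left side is the conditional probability that expert $j$ receives feedback. This equals $\alpha$ whatever has happened so far, so expert $j$ performs exactly an $\alpha$-sparse run.
- Multiplying it by $l^t(a^t_j)$, summing over $t$ and taking expectations gives $\mathbb E[-\log w_j^{T+1}]=\alpha L_j(\alpha)$.
- Summing it over $j$ gives $\mathbb E\,r^t=N\alpha=\eta$.

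Now take logarithms and expectations in (6), and divide by $\alpha$:

$$
\mathbb E\sum_{t=1}^T\ell^t\ \le\ L_j(\alpha)+2\eta T+\frac{\log N}{\alpha}.
$$

Setting $j=j^*$ and applying the hypothesis (3) proves (4).

**Step 3. Substituting $\eta$.** Let $T\ge N$ and $m=(T/N)^{1/(2-\beta)}\ge1$, so that $T=Nm^{2-\beta}$ and $\eta T=\Theta(\lambda Nm)$. Note that $\lambda\ge\sqrt{\log2}$, since for $\beta=0$ the tuning presupposes $N\ge2$. As $\beta_{j^*}\le\beta$, the three terms of (4) are

$$
O(\lambda Nm),\qquad O\Big(\frac{Nm\log N}{\lambda\, m^{\beta}}\Big),\qquad O(Tm^{\beta-1})=O(Nm).
$$

All three are $O(\lambda Nm)$ once $\log N\le\lambda^2m^\beta$. This always holds when $\beta=0$, and it holds for sufficiently large $T$ when $\beta>0$. Finally, $Nm=T^{\frac1{2-\beta}}N^{\frac{1-\beta}{2-\beta}}$. ∎
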